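\documentclass[authoryear]{elsarticle}
\usepackage{amsmath,amssymb,bm,booktabs,algorithm,algorithmic}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newenvironment{prf}{\par\noindent{\bf Proof.}}{\hfill$\Box$\par\medskip}

\begin{document}

\begin{frontmatter}
\title{An ETH-Optimal Approximation Scheme for\\ Scheduling under Linear Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In scheduling under linear constraints, one chooses the processing times of $n$ jobs from a polyhedron and assigns the jobs to $m$ identical machines so as to minimize the makespan. The input does not reveal which jobs will be long, and the known approximation scheme tries every subset of about $m/\epsilon$ jobs. We ask what it really costs not to know the long jobs. We show that a $(1+\epsilon)$-approximate solution can be found deterministically in $2^{O(m/\epsilon)}L^{O(1)}$ time, where $L$ is the input size. Under the Exponential Time Hypothesis (ETH), and with the number of constraints part of the input, the exponent $m/\epsilon$ is optimal up to a constant factor for $m\ge2$ and $\epsilon\le1/7$. This holds for fixed $m$, for fixed $\epsilon$, and when both vary in an efficiently computable way. The same reduction shows that the problem is strongly NP-hard on two machines and has no FPTAS there unless $\mathrm{P}=\mathrm{NP}$, which settles a question of Nip, Wang and Wang.
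\end{abstract}
\end{frontmatter}

\section{Introduction}

Approximation schemes for makespan minimization usually start by separating long jobs from short ones. The long jobs are placed with care, and the short ones are added greedily \citep{Graham69}. When the processing times are given, the separation is immediate. This is no longer so in the problem of scheduling under linear constraints (SLC), introduced by \citet{NWW16}, where the decision maker may choose any processing times that satisfy a system of linear inequalities. For example, a plant may meet its demand for metals from many different mixtures of alloys, and an alloy that occupies a machine all day in one mixture may be absent from another.

For $n$ jobs and a fixed number $m$ of machines, \citet{NWW16} obtained a polynomial-time approximation scheme (PTAS) by trying every set of $\lceil(m-1)/\epsilon\rceil$ jobs as the set of longest jobs. With two machines and an error of five percent, there are already $\binom n{20}$ sets. This suggests the following question: \emph{must the long jobs be guessed among all $n$ jobs, and what is the true cost of not knowing them?}

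In this paper, we show that the cost is a factor $2^{O(m/\epsilon)}$, independent of the numbers of jobs and constraints. We also show that under the Exponential Time Hypothesis (ETH) this exponent cannot be reduced by more than a constant factor for $m\ge2$ and $\epsilon\le1/7$. Our reduction rules out a fully polynomial-time approximation scheme (FPTAS) for every fixed $m\ge2$ unless $\mathrm{P}=\mathrm{NP}$. The existence of an FPTAS was left open by \citet{NWW16}. Table~\ref{tab} compares our results with theirs, which are the best published bounds known to us. There, $k$ is the number of constraints and $L$ is the input size. The lower bounds take $k$ as part of the input.

\begin{table}[htb]
\centering\small
\begin{tabular}{p{7.5em}p{10.5em}p{15em}}
\toprule
 & \citet{NWW16} & This paper\\
\midrule
Upper bound in terms of $m$ & ratio $1+\epsilon$ in time\newline $f(m,\epsilon)\,n^{\lceil(m-1)/\epsilon\rceil}L^{O(1)}$ & ratio $1+\epsilon$ in time\newline $2^{O(m/\epsilon)}L^{O(1)}$ (Theorem~\ref{th:main})\\
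\midrule
Upper bound in terms of $k$ & ratio $\frac m{m-K}$, $K\le k$,\newline in polynomial time & ratio $1+\epsilon$ in time\newline $(2/\epsilon)^{O(k/\epsilon)}L^{O(1)}$ (Theorem~\ref{th:k})\\
\midrule
Hardness for fixed $m\ge2$ & NP-hard;\newline FPTAS open & strongly NP-hard; no FPTAS unless $\mathrm{P}=\mathrm{NP}$ (Theorem~\ref{th:strong})\\
\midrule
Lower bound under ETH & none stated & no $2^{o(m/\epsilon)}L^{O(1)}$ time for $m\ge2$, $\epsilon\le1/7$, in the sense of Theorem~\ref{th:eth}\\
\bottomrule
\end{tabular}
\caption{Earlier and New Results}\label{tab}
\end{table}

The proofs rest on three observations.
\begin{enumerate}
\item \emph{Duality finds the long jobs.} If the jobs not yet examined cannot all be made short, then a certificate of infeasibility orders them so that, in every feasible solution, some initial segment is long on average. We only have to guess the length of that segment.
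\item \emph{Long jobs have short descriptions.} Guessing a machine for each long job costs $m^{O(m/\epsilon)}$, and guessing a sufficiently accurate processing time costs $(2/\epsilon)^{O(m/\epsilon)}$. We avoid both by prescribing only the total processing times of suitable groups of jobs. The groups and their totals take $O(m/\epsilon)$ bits to describe.
\item \emph{The constraints can amplify a gap.} A linear program of size $2^{\delta v}$ can keep all its solutions at distance $\Omega_\delta(v)$ from all truth assignments of an unsatisfiable formula in $v$ variables. This gives a tight lower bound from ETH itself, without probabilistically checkable proofs.
\end{enumerate}

One consequence is that the freedom to choose processing times changes the price of accuracy. On two machines this price is polynomial in $1/\epsilon$ for given processing times, but exponential in $1/\epsilon$ for the SLC problem under ETH. It does not, however, have to enter the exponent of $n$.

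Section~\ref{sec:pro} defines the problem and reviews related work. Section~\ref{sec:pat} constructs the short descriptions, and Section~\ref{sec:alg} gives the approximation scheme. Section~\ref{sec:low} proves the lower bounds, and Section~\ref{sec:end} concludes.

\section{Problem Description}\label{sec:pro}

\begin{definition}
An instance of the SLC problem consists of $m$ identical machines, a job set $J=\{1,\ldots,n\}$, a matrix $A\in\mathbb Q^{k\times n}$ and a vector $\bm b\in\mathbb Q^k$. A solution consists of processing times $\bm x\ge0$ with $A\bm x\ge\bm b$ and an assignment of each job to one machine. The goal is to minimize the makespan, which is the largest load of a machine.
\end{definition}

We assume that the constraints are feasible and that $2\le m\le n$, since a single machine requires only one linear program and more than $n$ machines are of no use. The optimal makespan is denoted by $C^*_{\max}$. All algorithms are deterministic, and $0<\epsilon\le1$. ETH states that there is a constant $\delta>0$ such that 3-SAT with $v$ variables cannot be decided in $O(2^{\delta v})$ time \citep{IP01}. Formulas have no repeated clauses, so their length is polynomial in $v$.

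For given processing times, \citet{Sahni76} found an FPTAS for fixed $m$, and \citet{HS87} found a PTAS for arbitrary $m$. Recently, \citet{Jansen26} obtained a scheme that uses $2^{O((1/\epsilon)\log(1/\epsilon))}+O(n)$ operations. \citet{CJZ18} showed that ETH excludes time $2^{O((1/\epsilon)^{1-\gamma})}+n^{O(1)}$ for every $\gamma>0$. These schemes read or round the given processing times, so they do not apply to the SLC problem. Work following \citet{NWW16} has carried the model over to other problems, such as bin packing \citep{WN17} and total completion time and no-wait flow shop scheduling \citep{Nip23}.

We use several earlier ideas. From the PTAS of \citet{NWW16} we keep the plan of restricting the long jobs by extra linear constraints and adding the short jobs by list scheduling, that is, one at a time on a least loaded machine. We test target makespans as in \citet{HS87}. Lemma~\ref{lem:round} is a one-sided form of a rounding theorem of \citet{BRVW21}. Guessing a sequence of integers with a bounded sum is a device used by \citet{CK05}. The polytope in Section~\ref{sec:low} is a relaxation of the type introduced by \citet{SA90}, and our analysis of it imitates the search of a Hamming ball in \citet{Dantsin02}.

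Throughout Sections~\ref{sec:pat} and~\ref{sec:alg}, let
\[
q=\lceil4/\epsilon\rceil,\qquad h=mq .
\]
Time will be scaled so that the target makespan is $q$. A job is then \emph{long} if its processing time is at least $1$, and \emph{short} otherwise.

\section{Patterns of Long Jobs}\label{sec:pat}

In this section, we describe the processing times of the long jobs by one of $2^{O(h)}$ systems of linear inequalities. The constraints $A\bm x\ge\bm b$ play no role yet.

\begin{definition}
A \emph{label} is a pair $(j,p)$, where $j$ is a positive integer and $p\in[j,j+1]$ is a multiple of $1/q$. A \emph{pattern} is a sequence of labels $\pi=((j_1,p_1),\ldots,(j_N,p_N))$ with $N\ge0$. Indices with the same label form a \emph{group}. A vector $\bm u\in\mathbb R^N$ \emph{fits} $\pi$ if
\[
j_i\le u_i\le j_i+1\ \text{ for all } i,\qquad
\sum_{i\in G}u_i\le\sum_{i\in G}p_i\ \text{ for all groups } G .
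\]
The pattern is \emph{safe} if, for every $\bm u$ that fits it, jobs with processing times $\bm u$ can be scheduled on $m$ machines with makespan at most $q+2$.
\end{definition}

\subsection{Number of Patterns}

We call a pattern \emph{admissible} if $\sum_i j_i\le h$ and, for each value $j$ among $j_1,\ldots,j_N$, there is a multiple $c_j\in[j,j+1]$ of $1/q$ such that
\begin{equation}\label{eq:adm}
\sum_{i:\,j_i=j}q\,|p_i-c_j|\le9jh .
\end{equation}
Reordering a pattern affects neither admissibility nor safety. The next lemma counts different orders separately.

\begin{lemma}\label{lem:count}
There are $2^{O(h)}$ admissible patterns, and they can be listed in $2^{O(h)}$ time.
\end{lemma}

\begin{prf}
A sequence of positive integers with sum at most $h$ is determined by its set of partial sums. Hence there are $2^h$ choices of $(j_1,\ldots,j_N)$. Fix one, and let $N_j$ be the number of its terms equal to $j$. At most $\sqrt{2h}$ different values occur, so the numbers $c_j$ can be chosen in at most $(q+1)^{\sqrt{2h}}=2^{O(h)}$ ways.

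For each $j$ that occurs, it remains to choose the integers $q(p_i-c_j)$. They form a vector $\bm d\in\mathbb Z^{N_j}$ with $\|\bm d\|_1\le9jh$. The number of such vectors is at most
\[
\sum_{\bm d\in\mathbb Z^{N_j}}e^{(9jh-\|\bm d\|_1)/j^3}
=e^{9h/j^2}\Big(1+\frac2{e^{1/j^3}-1}\Big)^{N_j}
\le e^{9h/j^2}(1+2j^3)^{N_j}.
\]
We have $1+2j^3\le5^j$, $\sum_jjN_j\le h$ and $\sum_j9/j^2<15$. Therefore the product over all $j$ is at most $e^{15h}5^h$. All these choices can be generated entry by entry without dead ends, which gives the time bound.
\end{prf}

\subsection{Existence of a Safe Pattern}

A \emph{fractional assignment} is a matrix $z\ge0$ with $\sum_{l=1}^mz_{il}=1$ for each job $i$. The following lemma is due to \citet{BRVW21}, who obtain a two-sided version by local search. For completeness, we prove the form we need by a forest argument in the style of \citet{LST90}.

\begin{lemma}\label{lem:round}
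Let jobs with processing times $\bm u$ be divided into classes, so that processing times in the same class differ by at most $1$. Let $z$ be a fractional assignment such that $\sum_{i\in C}z_{il}$ is an integer for every class $C$ and machine $l$. Then there is a schedule in which each machine $l$ has load at most $\sum_iz_{il}u_i+1$.
\end{lemma}

\begin{prf}
Give machine $l$ exactly $\sum_{i\in C}z_{il}$ \emph{positions} of class $C$. Then class $C$ has $|C|$ positions in total. An \emph{arrangement} of a set of jobs on an equally large set of positions is the vector of processing times obtained from a bijection between them. Let $Y$ be the polytope of vectors $\bm y$, indexed by all positions, with two properties. The restriction of $\bm y$ to each class is a convex combination of arrangements of that class, and the entries on each machine $l$ sum to $\sum_iz_{il}u_i$. Spreading $z_{il}$ evenly over the corresponding positions gives a doubly stochastic matrix for each class. Thus $Y\ne\emptyset$ by Birkhoff's theorem. Let $\bm y$ be a vertex of $Y$.

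A \emph{block} is a nonempty set of positions together with equally many jobs, all of one class, such that $\bm y$ restricted to these positions is a convex combination of arrangements of these jobs. Each class is a block. Partition the positions and jobs into as many blocks as possible. By a theorem of \citet{Rado52}, the convex hull of the arrangements of a block consists of the vectors that have the correct total and whose sum over each nonempty proper subset $X$ of positions is at most the sum of the $|X|$ largest processing times. If one of these inequalities were tight at $\bm y$, then every arrangement used in the convex combination would put the $|X|$ largest values on $X$, and the block could be split in two. So all of them are strict. Consequently, any sufficiently small change of $\bm y$ that preserves the sums over blocks and over machines stays in $Y$.

Consider the bipartite multigraph on blocks and machines with one edge for each position. If it had a cycle, we could alternately add and subtract a small number along it, with either sign, and $\bm y$ would not be a vertex. Hence the graph is a forest. Root each tree at a machine. In each block, put the shortest job in the position that leads to the parent machine, and place the other jobs arbitrarily in the remaining positions.

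The job in any position $s$ has processing time at most $y_s+1$. It has processing time at most $y_s$ if $s$ joins a block to its parent. Each machine has at most one position that is not of the latter kind, and the lemma follows.
\end{prf}

We now prove the main structural property. Roughly speaking, we redistribute jobs of similar length, without changing any load, until the average length on each machine is close to the overall average. These averages are then cheap to describe.

\begin{lemma}\label{lem:pattern}
Suppose that jobs with processing times $x_1,\ldots,x_N\ge1$ have a schedule with makespan at most $q$. Then $(x_1,\ldots,x_N)$ fits a safe admissible pattern with $j_i=\lfloor x_i\rfloor$ for all $i$.
\end{lemma}

\begin{prf}
Clearly $N\le\sum_ij_i\le h$. Divide the jobs into classes according to $j_i$. In the first three steps we consider one nonempty class $C=\{i:j_i=j\}$. Let $\mu\in[j,j+1)$ be its mean processing time. In the given schedule, let machine $l$ hold $n_l$ jobs of $C$, with total processing time $\mu\tau_l$. Then $\sum_ln_l=\sum_l\tau_l=|C|$.

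\emph{Step 1: new numbers of jobs.} Consider the integer vectors $\bm\nu$ with $\sum_l\nu_l=|C|$ in which each $\nu_l$ lies in the closed interval between $n_l$ and $\tau_l$. One such vector is $(n_1,\ldots,n_m)$. Choose one that minimizes $\sum_l|\nu_l-\tau_l|$. If $\nu_a\ge\tau_a+1$ and $\nu_b\le\tau_b-1$ for some $a$ and $b$, then moving one unit from $\nu_a$ to $\nu_b$ would give a better vector. Thus the differences $\nu_l-\tau_l$ are either all less than $1$ or all greater than $-1$. Since they sum to zero,
\begin{equation}\label{eq:nu}
\sum_l|\nu_l-\tau_l|\le2m .
\end{equation}

\emph{Step 2: a fractional assignment with these numbers.} We claim that some fractional assignment of $C$ satisfies
\begin{equation}\label{eq:z}
\sum_{i\in C}z_{il}=\nu_l,\qquad\sum_{i\in C}z_{il}x_i=\mu\tau_l\qquad\forall l=1,\ldots,m .
\end{equation}
Write $\nu_l=(1-\theta_l)n_l+\theta_l\tau_l$ with $\theta_l\in[0,1]$. Summing over $l$ shows that $\sum_l\theta_ln_l=\sum_l\theta_l\tau_l$. Call this number $\omega$. If $\omega=0$, then $\nu_l=n_l$ for all $l$, and the given schedule satisfies (\ref{eq:z}). Otherwise, for a job $i$ scheduled on machine $a$, set
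\[
z_{il}=(1-\theta_a)\,\mathbf 1_{\{l=a\}}+\theta_a\,\frac{\theta_l\tau_l}{\omega}.
\]
Then $\sum_lz_{il}=1$, and
\begin{align*}
\sum_{i\in C}z_{il}&=(1-\theta_l)n_l+\frac{\theta_l\tau_l}\omega\sum_a\theta_an_a=\nu_l,\\
\sum_{i\in C}z_{il}x_i&=(1-\theta_l)\mu\tau_l+\frac{\theta_l\tau_l}\omega\sum_a\theta_a\mu\tau_a=\mu\tau_l .
\end{align*}
This proves the claim. From now on, let $z$ be a vertex of the polytope of fractional assignments satisfying (\ref{eq:z}). It has at most $|C|+2m$ positive entries, so at most $2m$ jobs are split between machines.

\emph{Step 3: the labels.} Partition $C$ into \emph{bundles}. Each nonempty set $B_l=\{i\in C:z_{il}=1\}$ is a bundle, and each split job is a bundle by itself. Let $\Delta(B)=\sum_{i\in B}(x_i-\mu)$. By (\ref{eq:z}),
\[
\Delta(B_l)=\mu(\tau_l-\nu_l)-\sum_{i\text{ split}}z_{il}(x_i-\mu).
\]
Using (\ref{eq:nu}) and $|x_i-\mu|\le1$, and summing over all bundles of $C$, we obtain
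\[
\sum_B|\Delta(B)|\le(2m\mu+2m)+2m\le8jm .
\]
Let $\bar x_i$ be the mean processing time in the bundle of job $i$. Set $p_i=\lceil q\bar x_i\rceil/q$ and $c_j=\lceil q\mu\rceil/q$. Both lie in $[j,j+1]$, and
\[
\sum_{i\in C}q\,|p_i-c_j|\le\sum_{i\in C}\big(q\,|\bar x_i-\mu|+1\big)=q\sum_B|\Delta(B)|+|C|\le9jh .
\]
Doing this for every class gives an admissible pattern $\pi$. Each group of $\pi$ is a union of bundles, and $p_i\ge\bar x_i$. Hence $(x_1,\ldots,x_N)$ fits $\pi$.

\emph{Step 4: safety.} Combine the matrices of all classes into one fractional assignment $z$. By (\ref{eq:z}), it has the same loads as the given schedule, so $\sum_iz_{il}x_i\le q$. Since $x_i\ge1$, also $\sum_iz_{il}\le q$. Jobs in the same bundle have identical rows in $z$, so $\sum_iz_{il}\bar x_i=\sum_iz_{il}x_i$. It follows that
\[
\sum_iz_{il}p_i\le\sum_iz_{il}\Big(\bar x_i+\frac1q\Big)\le q+1 .
\]
Now let $\bm u$ fit $\pi$. Obtain $z'$ by replacing each row of $z$ with the average of the rows in its group. Every group lies within a class, so the sums of $z'_{il}$ over a class are the same integers as for $z$. Moreover,
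\[
\sum_iz'_{il}u_i=\sum_G\Big(\sum_{i\in G}z_{il}\Big)\frac{\sum_{i\in G}u_i}{|G|}\le\sum_iz_{il}p_i\le q+1 ,
\]
where $G$ ranges over the groups. By Lemma~\ref{lem:round}, the jobs with processing times $\bm u$ have a schedule with makespan at most $q+2$.
\end{prf}

\section{Approximation Scheme}\label{sec:alg}

\subsection{Arbitrary Number of Constraints}

A pattern does not say which of the $n$ jobs should receive its labels. The following lemma supplies this information.

\begin{lemma}\label{lem:prefix}
Given a rational system describing $R=\{\bm x\ge0:M\bm x\ge\bm d\}$ and a set $U\subseteq J$, one can find in polynomial time either
\begin{enumerate}
\item[(a)] a vector $\bm x\in R$ with $x_i\le1$ for all $i\in U$, or
\item[(b)] an ordering $i_1,\ldots,i_{|U|}$ of $U$ such that for every $\bm x\in R$ there is an $r\ge1$ with $x_{i_1}+\cdots+x_{i_r}>r$.
\end{enumerate}
\end{lemma}

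\begin{prf}
Finding a vector as in (a) is a linear program. If it is infeasible, then by Farkas' lemma we can compute $\bm y\ge0$ and $\bm w\ge0$, with $w_i=0$ outside $U$, such that $M^T\bm y\le\bm w$ and $\bm d^T\bm y>\sum_iw_i$. Every $\bm x\in R$ then satisfies $\bm w^T\bm x\ge\bm y^TM\bm x>\sum_iw_i$. Order $U$ by nonincreasing $w_i$, and put $w_{i_{|U|+1}}=0$. For $\bm x\in R$ we get
\[
0<\sum_{i\in U}w_i(x_i-1)=\sum_{r=1}^{|U|}(w_{i_r}-w_{i_{r+1}})(x_{i_1}+\cdots+x_{i_r}-r).
\]
The first factor of every term is nonnegative, so the second factor is positive for some $r$.
\end{prf}

Fix a pattern $\pi$, and let $N_{j,p}$ be the number of occurrences of the label $(j,p)$. The algorithm partitions $J$ into a set $U$ of unexamined jobs, a set $S$ of jobs declared short, and sets $I_{j,p}$ of jobs that have received the label $(j,p)$. It works with the system
\[
\textrm{(LP1)}\quad
\begin{array}{ll}
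A\bm x\ge\bm b,\quad\bm x\ge0,\quad\sum_{i=1}^nx_i\le h,\\[2pt]
x_i\le1&\forall i\in S,\\[2pt]
j\le x_i\le j+1&\forall(j,p)\text{ in }\pi,\ i\in I_{j,p},\\[2pt]
\sum_{i\in I_{j,p}}(x_i-j)\le N_{j,p}(p-j)&\forall(j,p)\text{ in }\pi .
\end{array}
\]
We write the rows with the distinct labels in lexicographic order and the jobs in order of index. Thus, for a given partition, neither (LP1) nor the output of Lemma~\ref{lem:prefix} depends on the order of the labels in $\pi$. That order only determines how labels are handed out in Algorithm~\ref{alg}. We call one iteration of its outer loop a \emph{run}.

\begin{algorithm}[htb]
\caption{Test for target makespan $q$}\label{alg}
\begin{algorithmic}[1]
\FOR{each admissible pattern $\pi$, each sequence $(r_1,\ldots,r_t)$ of positive integers with $t\ge0$ and sum at most $h$, and each $\beta\in\{0,1\}^h$}
\STATE Set $U=J$, and let $S$ and all $I_{j,p}$ be empty.
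\FOR{$a=1,\ldots,t+1$}
\STATE Apply Lemma~\ref{lem:prefix} to (LP1) and $U$.
\IF{it returns a vector $\bm x$}
\STATE Schedule the jobs with $x_i>1$ optimally, and add the others by list scheduling. Record the solution and end the run.\label{step:dp}
\ELSIF{$a\le t$ and $r_a\le|U|$}
\STATE Remove the first $r_a$ jobs of the returned ordering from $U$. For each of them in turn, read the next bit of $\beta$. If it is $0$, put the job in $S$. If it is $1$, give the job the next unused label of $\pi$, and end the run if none is left.
\ELSE
\STATE End the run.
\ENDIF
\ENDFOR
\ENDFOR
\STATE {\bf return} the best recorded solution, if there is one.
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:test}
Algorithm~\ref{alg} takes $2^{O(h)}L^{O(1)}$ time and records only feasible solutions. If $C^*_{\max}\le q$, it returns a solution with makespan at most $q+2$.
\end{lemma}

\begin{prf}
By Lemma~\ref{lem:count}, there are $2^{O(h)}$ runs. Each applies Lemma~\ref{lem:prefix} at most $h+1$ times, to systems of size polynomial in $L$ and $h$. In Step~\ref{step:dp}, only labeled jobs can have $x_i>1$, so there are at most $N\le h$ such jobs, where $N$ is the length of $\pi$. The usual dynamic program over subsets schedules them optimally in $O(m3^N)$ arithmetic operations. This proves the time bound. Feasibility is part of (LP1).

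Now let $\bm x^*$ be the processing times of a solution with makespan at most $q$. Apply Lemma~\ref{lem:pattern} to its long jobs. We obtain a safe admissible pattern $\pi^*$, and each long job $i$ has its own label $(j_i,p_i)$ in $\pi^*$.

We first describe a run that is guided by $\bm x^*$. It uses the multiplicities $N_{j,p}$ of $\pi^*$. Whenever a job leaves $U$, it is put in $S$ if it is short in $\bm x^*$, and it receives its own label otherwise. Then $\bm x^*$ always satisfies (LP1). For the last set of constraints, this is because $I_{j,p}$ is a subset of a group, the terms $x_i^*-j$ are nonnegative, and their sum over the whole group is at most $N_{j,p}(p-j)$. Hence, whenever Lemma~\ref{lem:prefix} returns an ordering, there is an $r\ge1$ such that its first $r$ jobs have total processing time greater than $r$ in $\bm x^*$. The guided run removes these jobs. The removed sets are disjoint, so their sizes satisfy
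\[
r_1+r_2+\cdots\le\sum_{i=1}^nx_i^*\le h .
\]
Therefore the guided run ends, and it ends with a vector $\bm x$.

This run is one of the runs of Algorithm~\ref{alg}. To see this, let $\pi$ list the labels of the long jobs in the order in which they left $U$, followed by the labels of those that stayed. It is a reordering of $\pi^*$ and hence admissible. Take the sizes $r_1,r_2,\ldots$ above, and let $\beta$ record which removed jobs were long, padded with zeros. By induction on $a$, the run with these choices has the same partition of $J$ and the same system (LP1) as the guided run.

It remains to bound the makespan. For each job $i$ that is long in $\bm x^*$, set $u_i=x_i$ if $i$ left $U$, and $u_i=j_i$ otherwise. By (LP1), $\bm u$ fits $\pi^*$. Since $\pi^*$ is safe, the labeled jobs with processing times $\bm x$ have a schedule with makespan at most $q+2$. They include all jobs with $x_i>1$, so the optimal schedule of those jobs also ends by time $q+2$. List scheduling starts each other job by time $\frac1m\sum_ix_i\le q$ and completes it by time $q+1$.
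\end{prf}

\begin{theorem}\label{th:main}
A solution to the SLC problem with makespan at most $(1+\epsilon)C^*_{\max}$ can be found in $2^{O(m/\epsilon)}L^{O(1)}$ time, where both implied constants are absolute.
\end{theorem}

\begin{prf}
Compute $P=\min\{\sum_ix_i:A\bm x\ge\bm b,\ \bm x\ge0\}$. If $P=0$, then $\bm x=0$ is optimal. Otherwise, $0<P/m\le C^*_{\max}\le P$. For each target $T=aP/h$ with $a=q,\ldots,h$, multiply $\bm b$ by $q/T$, apply Algorithm~\ref{alg}, and scale the result back. Return the best solution.

Consecutive targets differ by $P/h\le C^*_{\max}/q$. So one of them satisfies $C^*_{\max}\le T\le(1+1/q)C^*_{\max}$. For this target, Lemma~\ref{lem:test} gives makespan at most
\[
\Big(1+\frac2q\Big)\Big(1+\frac1q\Big)C^*_{\max}\le\Big(1+\frac4q\Big)C^*_{\max}\le(1+\epsilon)C^*_{\max}.
\]
Scaling increases the length of each number by $O(L^{O(1)}+\log h)$ bits. The time bound follows from $h\le5m/\epsilon$.
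\end{prf}

\subsection{Small Number of Constraints}

When $k$ is small, most runs can be skipped. We use two results of \citet{NWW16}. First, some optimal solution has at most $m+k-1$ nonzero processing times. Second, their LP-based algorithm takes polynomial time and has ratio $m/(m-K)$ for an explicit $K\le k$. In particular, its ratio is at most $m/(m-k)$ when $m>k$.

\begin{theorem}\label{th:k}
For $k\ge1$, a $(1+\epsilon)$-approximate solution can be found in $(2/\epsilon)^{O(m+k)}L^{O(1)}$ time. It can also be found in $(2/\epsilon)^{O(k/\epsilon)}L^{O(1)}$ time, whatever the number of machines.
\end{theorem}

\begin{prf}
In the proof of Lemma~\ref{lem:test}, choose $\bm x^*$ with fewer than $m+k$ nonzero entries. Then $\pi$ has fewer than $m+k$ labels, each with $j\le q$. There are $q^{O(m+k)}$ such patterns. The string $\beta$ has fewer than $m+k$ ones. Every removed segment has mean greater than $1$ and so contains a long job, which gives $t<m+k$. Thus $\beta$ and $(r_1,\ldots,r_t)$ are each determined by a subset of $\{1,\ldots,h\}$ of size less than $m+k$. The number of such subsets is at most
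\[
q^{m+k}\sum_{s=0}^h\binom hsq^{-s}=q^{m+k}(1+1/q)^h\le q^{m+k}e^m .
\]
We perform only these runs. Step~\ref{step:dp} then takes $O(m3^{m+k})$ operations, and the first bound follows.

If $m\ge2k/\epsilon$, the LP-based algorithm has ratio at most $1/(1-\epsilon/2)\le1+\epsilon$. Otherwise, $m+k=O(k/\epsilon)$, and the first bound implies the second.
\end{prf}

\section{Lower Bounds}\label{sec:low}

In this section, the number of constraints is part of the input. Both lower bounds come from one reduction.

\subsection{Reduction from 3-SAT}

Let $\varphi$ be a 3-SAT formula with $v$ variables, and let $r$ be an integer with $1\le r\le v/3$. Introduce a variable $\xi_\alpha$ for each partial truth assignment $\alpha$ that sets at most $3r$ variables. Their number is
\[
W=\sum_{s=0}^{3r}\binom vs2^s .
\]
We write $|\alpha|$ for the number of variables set by $\alpha$, and $(\alpha,i\to c)$ for the extension that gives variable $i$ the value $c$. Consider the system
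\[
\textrm{(LP2)}\quad
\begin{array}{ll}
\xi_\emptyset=1,\quad\bm\xi\ge0,\\[2pt]
\xi_\alpha=\xi_{\alpha,i\to0}+\xi_{\alpha,i\to1}&\text{if $|\alpha|<3r$ and $\alpha$ does not set $i$},\\[2pt]
\xi_\alpha=0&\text{if $\alpha$ makes all literals of a clause false}.
\end{array}
\]
For a solution $\bm\xi$, let $d_i=\min\{\xi_{i\to0},\xi_{i\to1}\}$. All entries of $\bm\xi$ lie in $[0,1]$, and $d_i\le1/2$.

\begin{lemma}\label{lem:sa}
If $\varphi$ is satisfiable, then (LP2) has a solution with entries in $\{0,1\}$. Otherwise, every solution satisfies $\sum_id_i\ge r$ and $\max_id_i\ge1/3$.
\end{lemma}

\begin{prf}
Given a satisfying assignment, set $\xi_\alpha=1$ if $\alpha$ agrees with it, and $\xi_\alpha=0$ otherwise. This solves (LP2).

Suppose that $\varphi$ is unsatisfiable, and let $\bm\xi$ be a solution. Choose $\bm z\in\{0,1\}^v$ with $d_i=\xi_{i\to1-z_i}$ for all $i$. For $|\alpha|<3r$, define
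\[
F(\alpha)=\sum_{i\text{ not set by }\alpha}\xi_{\alpha,i\to1-z_i}.
\]
We prove by induction on $s=1,\ldots,r$ that
\begin{equation}\label{eq:ind}
F(\alpha)\ge s\,\xi_\alpha\qquad\text{whenever }|\alpha|\le3(r-s).
\end{equation}
Complete $\alpha$ with the values of $\bm z$. The resulting assignment falsifies some clause. Let $X$ be the set of variables of this clause that $\alpha$ does not set, so $|X|\le3$. Let $\alpha'$ range over the extensions of $\alpha$ that additionally set exactly the variables in $X$. The extension that agrees with $\bm z$ on $X$ has $\xi_{\alpha'}=0$. Repeated use of the equations of (LP2) therefore gives
\begin{equation}\label{eq:clause}
\sum_{i\in X}\xi_{\alpha,i\to1-z_i}
=\sum_{\alpha'}\xi_{\alpha'}\,\big|\{i\in X:\alpha'(i)\ne z_i\}\big|
\ge\sum_{\alpha'}\xi_{\alpha'}=\xi_\alpha .
\end{equation}
This proves (\ref{eq:ind}) for $s=1$. If $s\ge2$, then $|\alpha'|\le3(r-s+1)<3r$. The terms of $F(\alpha)$ with $i\notin X$ sum to $\sum_{\alpha'}F(\alpha')$, which is at least $(s-1)\xi_\alpha$ by the induction hypothesis. Adding (\ref{eq:clause}) completes the induction.

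For $\alpha=\emptyset$ and $s=r$, (\ref{eq:ind}) reads $\sum_id_i\ge r$, and (\ref{eq:clause}) reads $\sum_{i\in X}d_i\ge1$. The lemma follows.
\end{prf}

Given $m\ge2$, let $m_1=\lceil m/2\rceil$, $m_2=\lfloor m/2\rfloor$ and $g=\lceil v/m_2\rceil$. We construct an SLC instance $\mathcal I(\varphi,r,m)$ with $m$ machines and the following jobs.
\begin{enumerate}
\item Each $\alpha$ has an \emph{auxiliary} job with processing time $x_\alpha$. We require the numbers $\xi_\alpha=100Wx_\alpha$ to satisfy (LP2). Thus these jobs have total processing time at most $1/100$.
\item Each variable $i$ has two jobs, with processing times $g+\xi_{i\to0}$ and $g+\xi_{i\to1}$.
\item There are $m_2g-v$ jobs with processing time $g+1$.
\item There are $m_1(g+1)-v$ jobs with processing time $g$.
\end{enumerate}
We call the jobs of the last three types \emph{main} jobs. There are $mg+m_1\le3v+2m$ of them. Writing each equation as two inequalities, we obtain an instance with integer coefficients. Their absolute values, the input size and the construction time are all at most $(W+m)^{O(1)}$. If (LP2) is infeasible, then $\varphi$ is unsatisfiable, and this can be detected within the same time bound. We therefore assume that it is feasible.

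\begin{lemma}\label{lem:gap}
Let $\gamma=\max\{1/3,\,r/m_1\}$. If $\varphi$ is satisfiable, then $C^*_{\max}\le g(g+1)+1/100$. Otherwise, $C^*_{\max}\ge g(g+1)+\gamma$. In particular, a $(1+\epsilon)$-approximate solution decides the satisfiability of $\varphi$ whenever
\begin{equation}\label{eq:gap}
\epsilon\,g(g+1)\le0.9\,\gamma .
\end{equation}
\end{lemma}

\begin{prf}
If $\varphi$ is satisfiable, take $\bm\xi$ with entries in $\{0,1\}$. Then $m_1(g+1)$ main jobs have processing time $g$, and $m_2g$ have processing time $g+1$. Put $g+1$ of the former on each of $m_1$ machines, and $g$ of the latter on each other machine. All loads equal $g(g+1)$, and the auxiliary jobs add at most $1/100$.

Now let $\varphi$ be unsatisfiable, and consider any solution. If some machine has at least $g+2$ main jobs, its load is at least $g(g+1)+g$. This suffices, since $r/m_1\le v/m_2\le g$ and hence $\gamma\le g$. Otherwise, as there are $mg+m_1$ main jobs, we can select $m_1$ machines with exactly $g+1$ main jobs each. At least $v$ of their main jobs are not of type 4.

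Call the processing time of a main job minus $g$ its \emph{excess}. All excesses are nonnegative. The jobs of types 2 and 3 have excesses $d_i$, $1-d_i$ and $1$, and the $v$ smallest of these are $d_1,\ldots,d_v$. By Lemma~\ref{lem:sa}, the selected machines carry a total excess of at least $r$, and one of their jobs has excess at least $1/3$. So one of them has load at least $g(g+1)+\gamma$.

Finally, $(1+\epsilon)/100<0.1\,\gamma$. Together with (\ref{eq:gap}), this gives $(1+\epsilon)(g(g+1)+1/100)<g(g+1)+\gamma$.
\end{prf}

\subsection{Fixed Number of Machines ($m\ge2$)}

\begin{theorem}\label{th:strong}
For every fixed $m\ge2$, the SLC problem with an arbitrary number of constraints is strongly NP-hard, and it has no FPTAS unless $\mathrm{P}=\mathrm{NP}$.
\end{theorem}

\begin{prf}
Assume $v\ge3$ and take $r=1$. Then $W=O(v^3)$, so the instance is built in polynomial time and has polynomially bounded integer coefficients. Lemma~\ref{lem:gap} gives strong NP-hardness. The value $\epsilon=1/(4g(g+1))$ satisfies (\ref{eq:gap}) and has $1/\epsilon=O(v^2)$. Hence an FPTAS would decide 3-SAT in polynomial time.
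\end{prf}

\subsection{Fixed or Arbitrary Number of Machines ($m\ge2$)}

We now take $r$ proportional to $v$. To cover the different ways in which $m/\epsilon$ can grow, we state the result for a sequence of pairs $(m,\epsilon)$.

\begin{theorem}\label{th:eth}
Assume ETH. For every $D\ge1$ there is a constant $\kappa>0$ with the following property. Let $(m_s,\epsilon_s)$, defined for all sufficiently large integers $s$, be computable in time polynomial in $s$ and satisfy
\[
m_s\ge2,\qquad0<\epsilon_s\le1/7,\qquad s\le m_s/\epsilon_s\le2s .
\]
Then no algorithm, given $s$ and an SLC instance with $m_s$ machines, always finds a $(1+\epsilon_s)$-approximate solution in $O(2^{\kappa m_s/\epsilon_s}L^D)$ time.
\end{theorem}

\begin{prf}
Let $\delta$ be the constant in ETH. Let $D_0$ be an absolute constant such that the size and construction time of $\mathcal I(\varphi,r,m)$ are $O((W+m)^{D_0})$. Let $H$ be the binary entropy function. Choose a rational $c\in(0,1/8)$ so small that
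\[
D_0D\,\big(H(4c)+4c\big)\le\delta/3,
\]
and set $\kappa=\delta c/360$. Suppose that an algorithm as in the statement exists.

Given a formula $\varphi$ with sufficiently many variables $v$, let $r=\lceil cv\rceil$, $s=\lceil60v/c\rceil$, $m=m_s$ and $\epsilon=\epsilon_s$. Apply the algorithm to $\mathcal I(\varphi,r,m)$.

We first verify (\ref{eq:gap}). If $g=1$, then $\epsilon g(g+1)\le2/7<0.3\le0.9\,\gamma$. If $g\ge2$, then $v>m_2$, so $g\le2v/m_2$ and $g+1\le3v/m_2$. Using $m_2\ge m/3$ and $\epsilon\le m/s$, we get
\[
\epsilon\,g(g+1)\le\frac ms\cdot\frac{54v^2}{m^2}\le0.9\,\frac{cv}m\le0.9\,\frac r{m_1}\le0.9\,\gamma .
\]
By Lemma~\ref{lem:gap}, the output decides whether $\varphi$ is satisfiable.

For large $v$ we have $3r\le4cv\le v/2$, and hence $W\le2^{(H(4c)+4c)v}$. Also $m\le2s=O(v)$. Thus both $L^D$ and the construction time are at most $2^{\delta v/3}v^{O(1)}$. Finally, $2^{\kappa m/\epsilon}\le2^{2\kappa s}=O(2^{\delta v/3})$. The total time is $2^{2\delta v/3}v^{O(1)}$, which contradicts ETH.
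\end{prf}

For example, the sequence $m_s=m$, $\epsilon_s=m/s$ shows that ETH excludes time $2^{o(1/\epsilon)}L^{O(1)}$ for each fixed $m\ge2$. The sequence $m_s=\lceil\epsilon s\rceil$, $\epsilon_s=\epsilon$ shows that it excludes time $2^{o(m)}L^{O(1)}$ for each fixed rational $\epsilon\le1/7$. The sequence $m_s=1/\epsilon_s=\lceil\sqrt s\rceil$ shows that it also excludes time $2^{O(m+1/\epsilon)}L^{O(1)}$, so the product of $m$ and $1/\epsilon$ in Theorem~\ref{th:main} is needed.

\section{Conclusion}\label{sec:end}

The long jobs of an SLC instance need not be sought among all subsets of jobs. Linear programming duality locates them, and $O(m/\epsilon)$ guessed bits suffice to recover a $(1+\epsilon)$-approximate solution. Under ETH, the resulting exponent is optimal up to a constant factor in the range of Theorem~\ref{th:eth}.

Two questions remain. First, we have not optimized the constant in the exponent of Theorem~\ref{th:main}, and the constant in Theorem~\ref{th:eth} depends on the degree of the polynomial factor. It would be useful to know how small the base of the exponential can be on two machines. Second, our lower bound uses many constraints, and we do not know whether the dependence on $k$ and $\epsilon$ in Theorem~\ref{th:k} is optimal. Since Lemma~\ref{lem:prefix} makes no reference to machines, it may also help in other packing problems whose item sizes are chosen from a polyhedron.

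\begin{thebibliography}{99}

\bibitem[Buchem et~al.(2021)]{BRVW21}
Buchem, M., Rohwedder, L., Vredeveld, T., \& Wiese, A. (2021). Additive approximation schemes for load balancing problems. In \emph{Proceedings of ICALP 2021}. arXiv:2007.09333.

\bibitem[Chekuri and Khanna(2005)]{CK05}
Chekuri, C., \& Khanna, S. (2005). A polynomial time approximation scheme for the multiple knapsack problem. \emph{SIAM Journal on Computing}, 35, 713--728.

\bibitem[Chen et~al.(2018)]{CJZ18}
Chen, L., Jansen, K., \& Zhang, G. (2018). On the optimality of exact and approximation algorithms for scheduling problems. \emph{Journal of Computer and System Sciences}, 96, 1--32. arXiv:1310.0398.

\bibitem[Dantsin et~al.(2002)]{Dantsin02}
Dantsin, E., Goerdt, A., Hirsch, E.~A., Kannan, R., Kleinberg, J., Papadimitriou, C., Raghavan, P., \& Sch\"oning, U. (2002). A deterministic $(2-2/(k+1))^n$ algorithm for $k$-SAT based on local search. \emph{Theoretical Computer Science}, 289, 69--83.

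\bibitem[Graham(1969)]{Graham69}
Graham, R.~L. (1969). Bounds on multiprocessing timing anomalies. \emph{SIAM Journal on Applied Mathematics}, 17, 416--429.

\bibitem[Hochbaum and Shmoys(1987)]{HS87}
Hochbaum, D.~S., \& Shmoys, D.~B. (1987). Using dual approximation algorithms for scheduling problems: Theoretical and practical results. \emph{Journal of the ACM}, 34, 144--162.

\bibitem[Impagliazzo and Paturi(2001)]{IP01}
Impagliazzo, R., \& Paturi, R. (2001). On the complexity of $k$-SAT. \emph{Journal of Computer and System Sciences}, 62, 367--375.

\bibitem[Jansen(2026)]{Jansen26}
Jansen, K. (2026). An EPTAS for makespan minimization on uniform machines. arXiv:2612.07761.

\bibitem[Lenstra et~al.(1990)]{LST90}
Lenstra, J.~K., Shmoys, D.~B., \& Tardos, \'E. (1990). Approximation algorithms for scheduling unrelated parallel machines. \emph{Mathematical Programming}, 46, 259--271.

\bibitem[Nip(2023)]{Nip23}
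Nip, K. (2023). On the NP-hardness of two scheduling problems under linear constraints. In \emph{Proceedings of IJTCS-FAW 2023}, 58--70.

\bibitem[Nip et~al.(2016)]{NWW16}
Nip, K., Wang, Z., \& Wang, Z. (2016). Scheduling under linear constraints. \emph{European Journal of Operational Research}, 253, 290--297. arXiv:1510.08551.

\bibitem[Rado(1952)]{Rado52}
Rado, R. (1952). An inequality. \emph{Journal of the London Mathematical Society}, 27, 1--6.

\bibitem[Sahni(1976)]{Sahni76}
Sahni, S. (1976). Algorithms for scheduling independent tasks. \emph{Journal of the ACM}, 23, 116--127.

\bibitem[Sherali and Adams(1990)]{SA90}
Sherali, H.~D., \& Adams, W.~P. (1990). A hierarchy of relaxations between the continuous and convex hull representations for zero-one programming problems. \emph{SIAM Journal on Discrete Mathematics}, 3, 411--430.

\bibitem[Wang and Nip(2017)]{WN17}
Wang, Z., \& Nip, K. (2017). Bin packing under linear constraints. \emph{Journal of Combinatorial Optimization}, 34, 1198--1209.

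\end{thebibliography}

\end{document}
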